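\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\begin{document}

\title{\bfseries Noise-based control of opinion dynamics on networks:\\ one noisy agent and a size-independent noise strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise applied to a single agent can remove the disagreement in a Hegselmann--Krause system when everyone can talk to everyone. We prove that this remains true on every fixed connected undirected network, for opinions in $[0,1]$ and a common confidence threshold $\epsilon$. Let the controlled agents receive i.i.d.\ noise whose support lies in $[-\delta,\delta]$ and contains a neighborhood of zero, and let $\nu$ be the sum of their degrees, counting self-loops. If $\delta\nu\le\epsilon/(11+\ln(1/\epsilon))$, then from any initial state the system almost surely attains a quasi-consensus: adjacent agents eventually stay within $\epsilon$ of each other. The condition involves neither the size nor the shape of the rest of the network. As $\epsilon\to0$, the largest strength that works on all networks is $(2+o(1))\epsilon/(\nu\ln(1/\epsilon))$. Noise of fixed strength can need exponential time. In contrast, random signs of magnitude $t^{-1/3}$, given to one agent, produce a quasi-consensus in polynomial expected time on every such network.
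\end{abstract}

\section{Introduction}
An intervention in a large social system can reach only a few individuals, and it cannot depend on measuring their opinions. Random noise is a control which respects both restrictions. For the Hegselmann--Krause (HK) model \cite{HK}, Su, Chen and Hong \cite{SCH} proved that weak noise on all agents leads to a quasi-consensus. A first single-agent scheme \cite{SCY} needed a special initial state and a strength which vanishes as the group grows. Su, Chen, Yu and Chen \cite{source} removed both limitations. They showed that any nonempty set of noisy agents suffices, with critical strength $\epsilon$ for one agent and $\epsilon/2$ for several, where $\epsilon$ is the confidence threshold.

These results assume that any two agents with close opinions interact. The discussion in \cite{source} asks what happens when bounded confidence is combined with a network topology. Without noise, this combination is the social HK model \cite{Fortunato,BS,PFT}. It does not preserve the order of opinions, it need not freeze, and a merger of two clusters can be delayed arbitrarily long. The closest result with noise is due to Su, Chen, Yu and Wang \cite{SCYW}, who proved that sufficiently weak noise synchronizes such a system when it is applied to \emph{every} agent. They allow heterogeneous thresholds and time-varying graphs, which we do not. However, their argument pushes all agents inward at once, and the strength it allows tends to zero with the population. Thus neither of the two advantages obtained in \cite{source}, few controlled agents and a size-independent strength, was available on networks.

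In this paper we obtain both, on every fixed connected undirected network with a common threshold. Quasi-consensus now means that adjacent agents eventually stay within $\epsilon$ of each other. For i.i.d.\ noise with support $[-\delta,\delta]$, we show that one deterministic quantity decides whether a quasi-consensus is attained, apart from a borderline case. We then bound this quantity uniformly over all networks, with the sharp leading constant as $\epsilon\to0$. Finally we study the waiting time. It is exponential on a path for symmetric noise of a fixed small strength, but polynomial on all connected networks for one slowly vanishing noise, which uses no information about the opinions, the network or $\epsilon$.

We use the HK energy of \cite{RMF}, with the spectral estimate of its decrease due to Martinsson \cite{Martinsson} and adapted to networks in \cite{BS}. As in \cite{Chen,source}, we also regard a favorable noise sequence as a control protocol. Two further ideas are needed. First, although noise increases the energy, weak inputs can never increase its \emph{integer part} in units of $\epsilon^2$, and each contact between settled clusters lowers that integer. Second, a resolvent inequality bounds the largest difference that bounded inputs can create between two agents. Effective resistance is known to govern the mean-square disagreement of linear consensus systems (see \cite{JO}). Here a worst-case bound is required, and it carries a logarithmic factor which we show to be necessary.

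Section \ref{model} gives the model and some preliminaries. Section \ref{results} contains the main theorems and their proofs, Section \ref{examples} constructs the two extremal examples, and Section \ref{discussion} concludes. The resolvent inequality is proved in the Appendix.

\section{Definitions and model}\label{model}
Throughout, $\cG=(\cV,\cE)$ is a connected simple undirected graph with $\cV=\{1,\dots,n\}$, $n\ge2$, and $m$ edges. The set $\cS\subset\cV$ of controlled agents is nonempty, and $\epsilon\in(0,1)$. Let $\Pi(a)=\min\{1,\max\{0,a\}\}$, applied to vectors coordinatewise. Starting from $x(0)\in[0,1]^n$, the opinions evolve by
\begin{equation}\label{HK}
x_i(t+1)=\Pi\Big(|\mathcal N(i,x(t))|^{-1}\sum_{j\in\mathcal N(i,x(t))}x_j(t)+\xi_i(t+1)\Big),
\end{equation}
where $\xi_i\equiv0$ for $i\notin\cS$ and
\[
\mathcal N(i,x)=\{i\}\cup\{j:\ ij\in\cE,\ |x_i-x_j|\le\epsilon\}.
\]
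An edge $ij$ is \emph{active} if $|x_i-x_j|\le\epsilon$. The active edges form the \emph{active graph} on $\cV$.

\begin{defn}
Put $d_\cE(x)=\max_{ij\in\cE}|x_i-x_j|$, $d_\cV(x)=\max_{i,j\in\cV}|x_i-x_j|$ and
\[
T=\inf\{t:\ d_\cE(x(t'))\le\epsilon\text{ for all }t'\ge t\}.
\]
The system \emph{attains a quasi-consensus} if $T<\infty$.
\end{defn}
On the complete graph, these are the model and the finite-time quasi-consensus of \cite{source}.

\begin{defn}
The noise is \emph{regular of strength $\delta$} if the variables $\xi_i(t)$, $i\in\cS$, $t\ge1$, are i.i.d., and the support of their law lies in $[-\delta,\delta]$ and contains a neighborhood of $0$. It is \emph{full} if, in addition, the support equals $[-\delta,\delta]$.
\end{defn}
Uniform noise on $[-\delta,\delta]$ is full. A regular noise need not have mean zero.

Let $L$ be the Laplacian of $\cG$, so that $f^\top Lf=\sum_{ij\in\cE}(f_i-f_j)^2$. Put
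\[
D_i=\deg(i)+1,\qquad D=\operatorname{diag}(D_i),\qquad P=I-D^{-1}L,\qquad \vol(\cS)=\sum_{s\in\cS}D_s .
\]
The matrix $P$ is stochastic, and $D_iP^t(i,j)=D_jP^t(j,i)$. We call the Markov chain with matrix $P$ \emph{the walk}. While all edges are active, \eqref{HK} agrees with the \emph{free system}
\begin{equation}\label{free}
y(t+1)=\Pi\big(Py(t)+\xi(t+1)\big).
\end{equation}
Its update is monotone, and is $1$-Lipschitz for the maximum norm, in both $y(t)$ and $\xi(t+1)$.

\begin{defn}
Let $\Gamma_{uv}(\delta)$ be the supremum of $|y_u(t)-y_v(t)|$ in \eqref{free} over all $t$, all initial states $c\one$ with $c\in[0,1]$, and all deterministic inputs supported on $\cS$ and bounded by $\delta$. Put $\Gamma(\delta)=\max_{uv\in\cE}\Gamma_{uv}(\delta)$.
\end{defn}

Choose a basis $\phi_0,\dots,\phi_{n-1}$ with $L\phi_k=\lambda_kD\phi_k$, orthonormal for the inner product $f^\top Dg$. Here $\phi_0$ is constant and $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. Note that
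\begin{equation}\label{signless}
f^\top(2D-L)f=2\sum_if_i^2+\sum_{ij\in\cE}(f_i+f_j)^2 .
\end{equation}
We shall use the standard bound
\begin{equation}\label{gap}
|1-\lambda_k|\le1-\gamma\quad(k\ge1),\qquad \gamma=n^{-3}.
\end{equation}
Indeed, $\phi_k$ changes sign and has an entry of modulus at least $1/n$, so the Cauchy--Schwarz inequality along a path gives $\lambda_k\ge n^{-3}$. Also $2-\lambda_k\ge2/n$ by \eqref{signless}.

The effective resistance between $u\ne v$, with unit resistors on the edges, is
\begin{equation}\label{res}
R_{uv}=\max_{f\text{ nonconstant}}\frac{(f_u-f_v)^2}{f^\top Lf}=\sum_{k\ge1}\frac{(\phi_k(u)-\phi_k(v))^2}{\lambda_k};
\end{equation}
see \cite[Chapter 2]{LP}. In particular $R_{uv}\ge1/\deg(u)$, and $R_{uv}\le1$ for $uv\in\cE$.

\section{Main Results}\label{results}
We first state the result which holds uniformly over all networks, and then the two theorems from which it follows.

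\begin{thm}\label{main}
(i) Suppose the noise is regular of strength
\begin{equation}\label{strength}
\delta\le\frac{\epsilon}{\vol(\cS)\,(11+\ln(1/\epsilon))}.
\end{equation}
Then from any initial state the system \eqref{HK} a.s.\ attains a quasi-consensus.

(ii) For each $\rho\in(0,1)$ there is $\epsilon_0>0$, depending only on $\rho$, such that the following holds for $\epsilon<\epsilon_0$. Conclusion (i) remains true with \eqref{strength} replaced by
\[
\delta\le\frac{(2-\rho)\,\epsilon}{\vol(\cS)\ln(1/\epsilon)} .
\]
On the other hand, for every integer $\nu\ge2$ there is a tree with one controlled agent and $\vol(\cS)=\nu$ on which every full noise of strength
\[
\delta\ge\frac{(2+\rho)\,\epsilon}{\vol(\cS)\ln(1/\epsilon)}
\]
gives $T=\infty$ a.s., from any initial state.
\end{thm}

\begin{thm}\label{criterion}
Let $x(0)\in[0,1]^n$ be arbitrary.

(i) If the noise is regular of strength $\delta$ and $\Gamma(\delta)<\epsilon$, then a.s.\ $T<\infty$ and
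\[
\limsup_{t\to\infty}|x_u(t)-x_v(t)|\le\Gamma_{uv}(\delta)\quad\text{for all }u,v\in\cV.
\]

(ii) If the noise is full of strength $\delta$ and $\Gamma(\delta)>\epsilon$, then a.s.\ $T=\infty$.
\end{thm}

\begin{thm}\label{bound}
Let $F(h)=h\big(9+\frac12\ln(1+1/h)\big)$.

(i) For all $u\ne v$ and $\delta>0$, we have $\Gamma_{uv}(\delta)\le F\big(\delta\vol(\cS)R_{uv}\big)$.

(ii) For each $c_*\in(0,\frac12)$ there is $J_0>0$ such that, for all $J\in(0,J_0)$ and all integers $\nu\ge2$, some tree with one controlled agent and $\vol(\cS)=\nu$ has $\Gamma(J/\nu)\ge c_*J\ln(1/J)$.
\end{thm}

On the complete graph, $\Gamma(\delta)$ equals $\min\{\delta,1\}$ if $|\cS|=1$ and $\min\{2\delta,1\}$ otherwise. So Theorem \ref{criterion} gives back the critical values $\epsilon$ and $\epsilon/2$ of \cite{source}. The theorems also control agents who are not adjacent. If the noise is regular and $F(\delta\vol(\cS)\max_{u,v}R_{uv})<\epsilon$, then a.s.\ $d_\cV(x(t))\le\epsilon$ for all large $t$. This is the form of synchronization obtained in \cite{SCYW} with noise on all agents.

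\begin{proof}[Proof of Theorem \ref{main}]
The function $F$ is increasing and $R_{uv}\le1$ on edges, so $\Gamma(\delta)\le F(\delta\vol(\cS))$. With $l=\ln(1/\epsilon)$,
\[
F\Big(\frac{\epsilon}{11+l}\Big)\le\epsilon\,\frac{9+\frac12l+\frac12\ln(12+l)}{11+l}<\epsilon ,
\]
and (i) follows from Theorem \ref{criterion}(i). For $J_\pm=(2\pm\rho)\epsilon/l$ we have $\ln(1/J_\pm)/l\to1$ as $\epsilon\to0$. Hence $F(J_-)/\epsilon\to1-\rho/2$, which gives the first part of (ii). Choose $c_*<1/2$ with $c_*(2+\rho)>1$. For small $\epsilon$, the tree of Theorem \ref{bound}(ii) has $\Gamma(J_+/\nu)>\epsilon$. Since $\Gamma$ is nondecreasing, Theorem \ref{criterion}(ii) gives the second part.
\end{proof}

The proof of Theorem \ref{criterion} rests on two deterministic lemmas. Fix $0<\theta\le\epsilon/(4n^2)$ and put
\[
\delta_\theta=\frac{\theta}{2n^4},\qquad t_\theta=\lceil4n^3\ln(\epsilon/\theta)\rceil .
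\]
Let $N(t)$ be the number of inactive edges at time $t$. Let $Q_t(f)$ be the sum of $(f_i-f_j)^2$ over the edges active at time $t$, and put $q(t)=Q_t(x(t))^{1/2}$. The energy is
\[
H(t)=\sum_{ij\in\cE}\min\{(x_i(t)-x_j(t))^2,\epsilon^2\}=\epsilon^2N(t)+q(t)^2 .
\]
We call $\lfloor H(t)/\epsilon^2\rfloor\in\{0,\dots,m\}$ the \emph{level} at time $t$, and we call $t$ a \emph{resting time} if $q(t)\le\theta$. The level is at least $N(t)$, with equality at resting times. In particular, all edges are active at level $0$.

Let $P_t$ be the averaging matrix of the active graph, and put $\eta(t+1)=x(t+1)-P_tx(t)$. This is the input after truncation, so $\eta_i(t+1)$ lies between $0$ and $\xi_i(t+1)$.

\begin{lem}\label{levels}
Suppose $|\xi_i(t)|\le\delta_\theta$ for all $i,t$. Then the level is nonincreasing. At each level there are at most $t_\theta+1$ times which are not resting. The resting times of a given level are consecutive and have the same active graph.
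\end{lem}
\begin{proof}
Apply \eqref{gap} to each component of the active graph, and use $Q_t(\eta)\le n\sum_i\eta_i^2$. This gives, for arbitrary inputs,
\begin{equation}\label{contract}
Q_t(x(t+1))^{1/2}\le(1-\gamma)q(t)+n\|\xi(t+1)\|_\infty .
\end{equation}
Since $n\delta_\theta=\gamma\theta/2$, the right side is at most $(1-\gamma/2)\max\{q(t),\theta\}$. Also $H(t+1)\le\epsilon^2N(t)+Q_t(x(t+1))$, term by term. Hence, for every integer $k\ge N(t)$,
\begin{equation}\label{key}
\begin{split}
H(t+1)-k\epsilon^2&\le(1-\gamma/2)\max\{q(t)^2,\theta^2\}-(k-N(t))\epsilon^2\\
&\le(1-\gamma/2)\max\{H(t)-k\epsilon^2,\ \theta^2\}.
\end{split}
\end{equation}
Taking $k$ to be the current level shows that the level cannot increase. It also shows that $H\le k\epsilon^2+\theta^2$ once $t_\theta$ steps have been spent at level $k$.

Since $\theta^2\le\gamma\epsilon^2/2$, we have $(1-\gamma/2)(\epsilon^2+\theta^2)<\epsilon^2$. So \eqref{key}, with $k-1$ in place of $k$, gives
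\begin{equation}\label{drop}
H(t)\le k\epsilon^2+\theta^2\ \text{ and }\ N(t)<k\quad\Longrightarrow\quad H(t+1)<k\epsilon^2 .
\end{equation}
Thus, after the first $t_\theta$ times at level $k$, each time at that level is either resting (if $N(t)=k$) or the last one. This proves the second claim.

Let $t$ be a resting time of level $k$. Then $Q_t(x(t+1))\le\theta^2$, so no active edge is lost and $H(t+1)\le k\epsilon^2+\theta^2$. If no edge is gained, then $t+1$ is a resting time of level $k$ with the same active graph. Otherwise $N(t+1)<k$, so $t+1$ is not a resting time of level $k$. By \eqref{drop}, the level is then below $k$ from time $t+2$ on.
\end{proof}

Fix $s\in\cS$, and consider the resting times of some level $k\ge1$. By the Cauchy--Schwarz inequality along a path, opinions in one component of the active graph differ by at most $\sqrt n\,\theta\le\epsilon/8$. There is an inactive edge, so the active graph is disconnected. Let $\cA$ be the component of $s$. Since $\cG$ is connected, an inactive edge joins $\cA$ to another component $\cB$. We choose $\cB$ by a fixed rule depending only on the active graph.

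Let $\pi_i$ be the stationary weight of $i$ for $P_t$ within its component, which is proportional to its active degree plus one. Let $\bar x_\cA,\bar x_\cB$ be the corresponding weighted means, and put
\[
W(t)=1-|\bar x_\cA(t)-\bar x_\cB(t)|\in[0,1].
\]
We use the same $\cA,\cB,\pi$ to define $W$ one step after the last resting time of the level. For $i\in\cA\cup\cB$, let $\chi_i\in\{-1,1\}$ be the direction from $x_i(t)$ toward the mean of the other component.

\begin{lem}\label{motion}
Suppose $|\xi_i(t)|\le\delta_\theta$ for all $i,t$. At a resting time $t$ of level $k\ge1$,
\[
W(t+1)-W(t)=\sum_{i\in\cS\cap(\cA\cup\cB)}\pi_iY_i,\qquad Y_i=\chi_i\eta_i(t+1).
\]
Here $\pi_s\ge1/(2m)$, and $Y_i\ge\chi_i\xi_i(t+1)$, with equality when $\chi_i\xi_i(t+1)\ge0$.
\end{lem}
\begin{proof}
The opinions of $\cA$ and of $\cB$ lie in two intervals more than $3\epsilon/4$ apart. Each opinion moves by at most $\epsilon/8+\delta_\theta\le\epsilon/4$, so the order of the two means is unchanged at time $t+1$. The matrix $P_t$ preserves both means, which gives the identity. An input directed toward the other component is never truncated, and an input directed away from it can only be shortened. This gives the claim on $Y_i$. If $\cA=\{s\}$, then $\pi_s=1$. Otherwise $\pi_s\ge2/(2m+n)\ge1/(2m)$.
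\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
(i) Take $\theta$ so small that $\Gamma(\delta)+2\sqrt n\,\theta\le\epsilon$ and $[-\delta_\theta,\delta_\theta]$ lies in the support of the noise. Consider the following protocol for $i\in\cS$:
\[
\begin{cases}
\chi_i\xi_i(t+1)\in[\delta_\theta/2,\delta_\theta],&\text{if $t$ is a resting time of positive level and }i\in\cA\cup\cB;\\
|\xi_i(t+1)|\le\delta_\theta,&\text{otherwise.}
\end{cases}
\]
Under this protocol, $W$ increases by at least $\delta_\theta/(4m)$ at each resting time of positive level. So each positive level has at most $4m/\delta_\theta$ resting times. By Lemma \ref{levels}, a resting time of level $0$ occurs within
\[
t_*=(m+1)(t_\theta+1)+\lceil4m^2/\delta_\theta\rceil
\]
steps. At that time $d_\cV\le\sqrt n\,\theta$.

Given the past, the noise obeys the protocol for one more step with probability at least some constant $p>0$. Hence, from every state, the set $\{d_\cV\le\sqrt n\,\theta\}$ is reached within $t_*$ steps with probability at least $p^{t_*}$. By the Markov property, its hitting time $\tau$ is a.s.\ finite.

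Run \eqref{free} from time $\tau$ with $y(\tau)=x_1(\tau)\one$ and the same noise. Suppose $\|x(t)-y(t)\|_\infty\le\sqrt n\,\theta$, as is the case at $t=\tau$. Then $d_\cE(x(t))\le\Gamma(\delta)+2\sqrt n\,\theta\le\epsilon$. So $x$ and $y$ are updated by the same $1$-Lipschitz map, and the inequality persists. Therefore $T\le\tau$, and $|x_u(t)-x_v(t)|\le\Gamma_{uv}(\delta)+2\sqrt n\,\theta$ for $t\ge\tau$. Now let $\theta\to0$ along a sequence.

(ii) There are $c\in[0,1]$, $h>0$ and an input of some length $r$, bounded by $\delta$, which takes \eqref{free} from $c\one$ to a state $y^*$ with $d_\cE(y^*)>\epsilon+4h$. Let $b=\min\{\delta,1\}$. The input $\xi_i(t+1)=b\,(c-(Py(t))_i)$, $i\in\cS$, is bounded by $\delta$ and is not truncated. It multiplies $y-c\one$ by the matrix obtained from $P$ by scaling the rows in $\cS$ by $1-b$. The powers of this matrix tend to zero, because the walk visits $\cS$ infinitely often. So a fixed number $r'$ of steps brings every state within $h$ of $c\one$.

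Thus from every state, some input of length $r+r'$ and bounded by $\delta$ brings \eqref{free} within $h$ of $y^*$. Any input within $h/(r+r')$ of it ends within $2h$ of $y^*$, where $d_\cE>\epsilon$. The noise is full and $[-\delta,\delta]$ is compact, so the noise is such an input with probability bounded below, uniformly in the state. The system \eqref{HK} follows \eqref{free} until $d_\cE>\epsilon$. Hence each window of $r+r'$ steps contains a time with $d_\cE(x(t))>\epsilon$, with conditional probability bounded below. It follows that there are a.s.\ infinitely many such times.
\end{proof}

Next we prove the upper bound on $\Gamma$. The idea is to move the inputs to the two agents being compared. The fast modes are then estimated from the bound on the inputs, and the slow modes from the bound on the opinions. Part (ii) of Theorem \ref{bound} is proved in Section \ref{examples}.

\begin{proof}[Proof of Theorem \ref{bound}(i)]
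Write $J=\delta\vol(\cS)$ and $R=R_{uv}$. Let $y$ solve \eqref{free} with $y(0)=c\one$ and inputs bounded by $\delta$. Then $\eta(r)=y(r)-Py(r-1)$ is supported on $\cS$ and bounded by $\delta$. By reversibility,
\begin{equation}\label{duhamel}
y_i(t)=c+\sum_{r=1}^t\sum_{s\in\cS}D_s\eta_s(r)\frac{P^{t-r}(s,i)}{D_i}.
\end{equation}
For $w\in\{u,v\}$, let $h_l(s,w)$ be the probability that the walk from $s$ first visits $\{u,v\}$ at time $l\ge0$ and does so at $w$. Define
\[
I_w(r)=\sum_{s\in\cS}\sum_{l=0}^{r-1}D_s\eta_s(r-l)h_l(s,w),\qquad
z_i(t)=c+\sum_{r=1}^t\sum_{w\in\{u,v\}}I_w(r)\frac{P^{t-r}(w,i)}{D_i}.
\]
Then $|I_u(r)|+|I_v(r)|\le J$. Decomposing the walk at its first visit to $\{u,v\}$ shows that $z_u=y_u$ and $z_v=y_v$. At every other vertex, $z_i(t+1)=(Pz(t))_i$. By induction, $z(t)\in[0,1]^n$.

Fix $t$. For $k\ge1$ put
\[
\hat z_k=\phi_k^\top Dz(t),\qquad b_k=\phi_k(u)-\phi_k(v),\qquad m_k=\max\{|\phi_k(u)|,|\phi_k(v)|\}.
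\]
Since $\hat z_k=\sum_{r=1}^t(1-\lambda_k)^{t-r}\big(I_u(r)\phi_k(u)+I_v(r)\phi_k(v)\big)$, we have
\begin{equation}\label{coef}
|\hat z_k|\le\frac{Jm_k}{\min\{\lambda_k,2-\lambda_k\}} .
\end{equation}
The function $G(\mu)=\sum_{k\ge0}\phi_k(u)^2/(\lambda_k+\mu)$ decreases continuously from $\infty$ to $0$ on $(0,\infty)$. Choose $\mu$ with $G(\mu)=1/J$, and split
\[
y_u(t)-y_v(t)=\sum_{k\ge1}\hat z_kb_k\frac{\mu}{\lambda_k+\mu}+\sum_{k\ge1}\hat z_kb_k\frac{\lambda_k}{\lambda_k+\mu}.
\]
By Lemma \ref{resolvent}(i) in the Appendix, the first sum has modulus at most $JR$. By \eqref{coef}, the second has modulus at most $J(\Sigma_1+\Sigma_2)$, where
\[
\Sigma_1=\sum_{k\ge1}\frac{m_k|b_k|}{\lambda_k+\mu},\qquad \Sigma_2=\sum_{k\ge1}\frac{m_k|b_k|}{2-\lambda_k}.
\]
Using $m_k\le|\phi_k(u)|+|b_k|$, Lemma \ref{resolvent}(ii) and \eqref{res}, we get
\[
\Sigma_1\le R\Big(4+\frac12\ln\Big(1+\frac1{JR}\Big)\Big).
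\]
For $w\in\{u,v\}$, \eqref{signless} gives
\[
f^\top(2D-L)f\ge\sum_{j:\,wj\in\cE}\big(2f_j^2+(f_w+f_j)^2\big)\ge\tfrac23\deg(w)f_w^2 .
\]
Hence
\[
\sum_{k\ge0}\frac{\phi_k(w)^2}{2-\lambda_k}=\max_{f\ne0}\frac{f_w^2}{f^\top(2D-L)f}\le\frac{3}{2\deg(w)}\le\frac{3R}2 .
\]
As $m_k|b_k|\le\frac43(\phi_k(u)^2+\phi_k(v)^2)$, it follows that $\Sigma_2\le4R$. Adding the three bounds gives $|y_u(t)-y_v(t)|\le F(JR)$.
\end{proof}

The proof of Theorem \ref{criterion} waits for a very unlikely noise sequence. For weak noise this is unnecessary, because Lemma \ref{levels} applies to every realization.

\begin{thm}\label{time}
Let $x(0)\in[0,1]^n$ be arbitrary.

(i) If the noises $\xi_i(t)$, $i\in\cS$, are i.i.d., symmetric, bounded by $\epsilon/(8n^6)$ and of variance $\sigma^2>0$, then $\EE T\le9m^3/\sigma^2$.

(ii) If $\xi_i(t)=\pm t^{-1/3}$ for $i\in\cS$, with independent fair signs, then $\EE T\le Cn^{18}/\epsilon^3$ for an absolute constant $C$. Moreover $d_\cV(x(t))\to0$ a.s.
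\end{thm}
\begin{proof}
Take $\theta=\epsilon/(4n^2)$, so that $\delta_\theta=\epsilon/(8n^6)$. Suppose first that the noises are independent, symmetric and bounded by $\delta_\theta$. Put $\sigma_t^2=\EE\xi_s(t)^2$, and let $\cF_t$ be generated by the noise up to time $t$. Let $\tau$ be the first time at level $0$. By Lemma \ref{levels}, $T\le\tau$.

At a resting time of positive level, the variables $Y_i$ of Lemma \ref{motion} are conditionally independent and have nonnegative conditional means. Also $\EE[Y_s^2\mid\cF_t]\ge\sigma_{t+1}^2/2$, by symmetry. Since $W\ge0$,
\[
\EE[W(t+1)^2-W(t)^2\mid\cF_t]\ge\pi_s^2\,\EE[Y_s^2\mid\cF_t]\ge\frac{\sigma_{t+1}^2}{8m^2}.
\]
The event that $t$ is a resting time of level $k$ belongs to $\cF_t$. Over such times, up to any finite horizon, the increments of $W^2$ telescope to at most $1$. So the expected sum of $\sigma_{t+1}^2$ over the resting times of level $k$ is at most $8m^2$. Summing over $k=1,\dots,m$ and adding the other times, we obtain
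\begin{equation}\label{budget}
\EE\sum_{t=1}^{\tau}\sigma_t^2\le8m^3+m(t_\theta+1)\delta_\theta^2\le9m^3 .
\end{equation}
This proves (i).

For (ii), let $r_j=\lceil1/\delta_\theta\rceil+18m^3j$ and $t_j=r_j^3$. After time $t_0$ the noise is bounded by $\delta_\theta$, so level $0$ is absorbing. Moreover
\[
\sum_{t_j<t\le t_{j+1}}t^{-2/3}\ge\frac{r_{j+1}^3-r_j^3}{r_{j+1}^2}\ge18m^3 .
\]
Apply \eqref{budget} from time $t_j$. By Markov's inequality, the level at time $t_{j+1}$ is positive with conditional probability at most $1/2$, given $\cF_{t_j}$. Hence $\PP\{T>t_j\}\le2^{-j}$, and $\EE T\le\sum_{j\ge0}2^{-j}t_{j+1}\le Cn^{18}/\epsilon^3$. For $t\ge T$ all edges are active, and \eqref{contract} reads $q(t+1)\le(1-\gamma)q(t)+n(t+1)^{-1/3}$. Thus $d_\cV(x(t))\le\sqrt n\,q(t)\to0$.
\end{proof}

\section{Extremal Examples}\label{examples}
The first example shows that the logarithm in Theorem \ref{bound}(i) and its coefficient are necessary. Communities of very different sizes are attached alternately to the two ends of one edge. Each community responds on its own time scale, and a suitable input makes all these responses stretch the edge at the same moment.

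\begin{proof}[Proof of Theorem \ref{bound}(ii)]
Choose a rational $\kappa>1$ with $(\kappa-1)/((\kappa+1)\ln\kappa)>c_*$. This is possible because the ratio tends to $1/2$ as $\kappa\downarrow1$. Let $K$ be the largest even integer with $\kappa^{K+2}\le(\kappa-1)/(12J)$. It is positive for small $J$. Put $C_j=\kappa^{j-K}$ for $-1\le j\le K$, and $C_{-2}=C_{-3}=0$.

Start with a path $s,u,v$, attach $\nu-2$ leaves to $s$, and let $\cS=\{s\}$. Then $\vol(\cS)=\nu$. For $-1\le j\le K$, write $C_j-C_{j-2}=k_j/l_j$ with positive integers $k_j,l_j$. \emph{Branch $j$} consists of $k_j$ new paths of length $l_j$, attached to $u$ if $j$ is odd and to $v$ if $j$ is even. The far end of each path is a \emph{hub}, which carries $M_j$ further leaves. The numbers $M_j$ are chosen below. The resulting graph is a tree.

For $0\le j\le K$, let $\cW_j$ be the set of hubs of branches $-1,\dots,j$. Let $V_j$ be the potential when a unit current enters at $s$ and $\cW_j$ is grounded. The total conductances to ground through the branches at $u$ and at $v$ are $(a,b)=(C_{j-1},C_j)$ for even $j$, and $(a,b)=(C_j,C_{j-1})$ for odd $j$. The series and parallel laws give
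\begin{equation}\label{static}
V_j(s)\le1+\frac1{C_{j-1}},\qquad V_j(u)-V_j(v)=\frac b{a+b+ab}.
\end{equation}
The last quantity differs by at most $C_j$ from $b/(a+b)$, which is $\kappa/(\kappa+1)$ for even $j$ and $1/(\kappa+1)$ for odd $j$.

Put $U_i(t)=\sum_{0\le r<t}P^r(s,i)/D_i$, which is $0$ for $t\le0$. We claim that the $M_j$ and integers $\tau_0>\dots>\tau_K\ge1$ can be chosen so that
\begin{equation}\label{scales}
|U_i(\tau_j)-V_j(i)|\le C_j\qquad(i\in\{s,u,v\},\ 0\le j\le K).
\end{equation}
Recall that $D_iV_j(i)$ is the expected number of visits to $i$ by the walk from $s$ before it hits $\cW_j$ \cite[Chapter 2]{LP}. The law of this stopped walk does not depend on $M_{-1},\dots,M_j$. We can therefore choose in the order $j=K,\dots,0$. First take $\tau_j$ larger than the times already chosen, and so large that the expected number of these visits at times $\ge\tau_j$ is at most $C_j/2$. Then take $M_j\ge2\tau_j^2/C_j$. At the end put $M_{-1}=M_0$.

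Every hub in $\cW_j$ now has at least $2\tau_j^2/C_j$ leaves. After reaching such a hub, the walk exits the star formed by the hub and its leaves within $\tau_j$ steps with probability at most $C_j/(2\tau_j)$. So the expected number of visits to $i$ after hitting $\cW_j$ and before time $\tau_j$ is at most $C_j/2$. This proves \eqref{scales}.

Let $t_j=\tau_0-\tau_j$ for $0\le j\le K$, and $t_{K+1}=\tau_0$. Start from $\frac12\one$ and apply the input $(-1)^jJ/\nu$ at times $t_j<t\le t_{j+1}$. By \eqref{duhamel}, the solution without truncation is
\[
y_i(t)=\frac12+JU_i(t)+2J\sum_{j=1}^K(-1)^jU_i(t-t_j),\qquad t\le\tau_0 .
\]
Since $U_s$ is nonnegative and nondecreasing, \eqref{static} and \eqref{scales} give
\[
\Big|y_s(t)-\frac12\Big|\le2J\sum_{j=0}^K\frac3{C_{j-1}}\le\frac{6J\kappa^{K+2}}{\kappa-1}\le\frac12 .
\]
The other agents only take averages, so no truncation occurs and $y$ solves \eqref{free}. At time $\tau_0$,
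\[
\frac{y_u(\tau_0)-y_v(\tau_0)}J\ge K\,\frac{\kappa-1}{\kappa+1}-6\sum_{j=0}^KC_j\ge K\,\frac{\kappa-1}{\kappa+1}-\frac{6\kappa}{\kappa-1}.
\]
Finally $K=\ln(1/J)/\ln\kappa+O(1)$, with a constant depending only on $\kappa$. So the right side exceeds $c_*\ln(1/J)$ for all $J$ below some $J_0$ depending only on $c_*$.
\end{proof}

The second example shows that the weak noise in Theorem \ref{time} cannot be replaced by the size-independent noise of Theorem \ref{main}. On a long path, the controlled agent hits both ends of the opinion interval so often that distant agents are held near $1/2$.

\begin{thm}\label{slow}
Fix $\epsilon<1/2$ and a symmetric full noise whose strength $\delta$ satisfies \eqref{strength} with $\vol(\cS)=2$. Let $\cG$ be the path $1,\dots,n$, let $\cS=\{1\}$, and let $x(0)=(\frac12,\dots,\frac12,1)$. Then there is $c>0$ such that $\EE T\ge e^{cn}$ for all large $n$.
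\end{thm}
\begin{proof}
Put $n'=n-1$. Let $y$ be the free system on the path $1,\dots,n'$, started at $\frac12\one$ and driven by the same noise. For that path $\Gamma(\delta)<\epsilon$, by the proof of Theorem \ref{main}. So $x(t)=(y(t),1)$ up to the first time $\tau$ with $y_{n'}(\tau)\ge1-\epsilon$, and $T\ge\tau$. By symmetry, $\EE y_{n'}(t)=1/2$. We show that $y_{n'}(t)$ is concentrated.

On the half-infinite path, start \eqref{free} from $0$ with the constant input $\delta/2$. The solution increases to a fixed point. This fixed point is bounded and affine in $i$, hence constant, and the constant must be $1$. So the first coordinate is truncated to $1$ at some finite time $\ell$, depending only on $\delta$. Let $n'>\ell+1$. By monotonicity, $\ell$ consecutive inputs of at least $\delta/2$ then force $y_1=1$, whatever the earlier state. Such a block of inputs has probability $p=\PP\{\xi_1(1)\ge\delta/2\}^\ell>0$.

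Fix $1\le r\le t$, and let $y'$ be the solution obtained by changing only $\xi_1(r)$ within $[-\delta,\delta]$. Call $k\ge r+\ell$ \emph{good} if the inputs at times $k-\ell+1,\dots,k$ are all at least $\delta/2$. The vector $w=|y-y'|$ satisfies $w(k)\le Pw(k-1)$ for $k>r$, and $w_1(k)=0$ at good times. At time $r$ it is supported on agent $1$ and bounded by $2\delta$. Let $X$ be the walk from $n'$, independent of the noise. Iterating gives
\[
w_{n'}(t)\le2\delta\,\PP\{X_{t-r}=1,\ X_{t-k}\ne1\text{ for every good }k\le t\mid\xi\}.
\]
Let $Z_j$ be the number of visits of $X$ to $1$ during $[0,j]$. If $X_{t-r}=1$, list the times $k\in(r,t]$ with $X_{t-k}=1$ in increasing order and keep every $\ell$-th one. These $\lfloor(Z_{t-r}-1)/\ell\rfloor$ times have disjoint blocks, so they are good independently, each with probability $p$. Averaging over the noise after time $r$, we find that the $r$-th increment of the martingale $\EE[y_{n'}(t)\mid\cF_r]$ has modulus at most
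\[
a_r=2\delta\,\EE\big[\one_{\{X_{t-r}=1\}}(1-p)^{\lfloor(Z_{t-r}-1)/\ell\rfloor}\big].
\]
Summing over the successive visits of $X$ to $1$ gives $\sum_ra_r\le2\delta\ell/p$.

On a path, $P$ maps nonincreasing vectors to nonincreasing vectors. Hence $P^j(n',1)=\min_iP^j(i,1)$, which is at most the stationary weight $2/(3n'-2)\le1/n'$ of agent $1$. So $a_r\le2\delta/n'$ and $\sum_ra_r^2\le4\delta^2\ell/(pn')$. The Azuma--Hoeffding inequality gives
\[
\PP\{y_{n'}(t)\ge1-\epsilon\}\le\exp\Big(-\frac{(1/2-\epsilon)^2\,p\,n'}{8\delta^2\ell}\Big)\le e^{-c'n}
\]
for every $t$, with $c'>0$ independent of $n$ and $t$. By a union bound, $\PP\{\tau\le\frac12e^{c'n}\}\le\frac12$. Therefore $\EE T\ge\frac14e^{c'n}$.
\end{proof}

\section{Discussion and Conclusions}\label{discussion}
We have shown that noise-based control of the HK model does not depend on all-to-all communication. On any fixed connected undirected network with a common threshold, regular noise on one agent induces a quasi-consensus, at a strength determined by $\epsilon$ and the degree of that agent alone. The largest strength valid on all networks is asymptotic to $2\epsilon/(\vol(\cS)\ln(1/\epsilon))$ as $\epsilon\to0$.

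Theorems \ref{time} and \ref{slow} show that an admissible strength need not be an efficient one. On a path, weakening the noise shortens the expected waiting time from exponential to polynomial. A controller who knows nothing about the system can obtain a polynomial time by letting the noise decay slowly. We have not tried to optimize the exponents in Theorem \ref{time}.

Several cases remain open. Theorem \ref{criterion} does not cover $\Gamma(\delta)=\epsilon$, and Theorem \ref{main} does not cover noise whose support avoids zero. Directed networks and heterogeneous thresholds lack the symmetry behind the energy $H$, so deciding which sets of noisy agents suffice for them will need a different argument.

\appendix
\section{Appendix}
Fix $u\ne v$. As above, let $R=R_{uv}$, $b_k=\phi_k(u)-\phi_k(v)$ and $G(\mu)=\sum_{k\ge0}\phi_k(u)^2/(\lambda_k+\mu)$.

\begin{lem}\label{resolvent}
For every $\mu>0$ the following hold.

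(i) If $z\in[0,1]^n$, then $\displaystyle\Big|\sum_{k\ge1}\frac{\mu\,b_k\,\phi_k^\top Dz}{\lambda_k+\mu}\Big|\le\frac R{G(\mu)}$.

(ii) $\displaystyle\sum_{k\ge1}\frac{|\phi_k(u)b_k|}{\lambda_k+\mu}\le R\Big(3+\frac12\ln\Big(1+\frac{G(\mu)}R\Big)\Big)$.
\end{lem}
\begin{proof}
We use the minimum principle: if $f\ge0$ on some set of vertices, possibly empty, and $(L+\mu D)f\ge0$ off that set, then $f\ge0$ everywhere. It holds because $(L+\mu D)f$ is negative at a negative minimum of $f$.

Let $e_w$ be the coordinate vector of $w$, and put
\[
g_w=(L+\mu D)^{-1}e_w=\sum_{k\ge0}\frac{\phi_k(w)\phi_k}{\lambda_k+\mu}.
\]
The minimum principle and connectedness give $0<g_w\le g_w(w)$. Summing the coordinates of $(L+\mu D)g_w=e_w$ shows that $\mu Dg_w$ is a probability vector. Write
\[
Z=g_u(v)=g_v(u),\qquad G=g_u(u)=Z+\alpha,\qquad g_v(v)=Z+\beta .
\]
Then $\alpha,\beta\ge0$ and $0<\alpha+\beta=\sum_{k\ge1}b_k^2/(\lambda_k+\mu)\le R$.

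(i) The sum equals $(\mu Dg_u-\mu Dg_v)^\top z$. The minimum principle with the set $\{u\}$ gives $g_v\ge(Z/G)g_u$. So the two probability vectors are at total variation distance at most $1-Z/G=\alpha/G\le R/G$.

(ii) Put $\Phi(\mu)=R-\alpha-\beta\in[0,R]$. We first show that
\begin{equation}\label{uncertainty}
\Phi\le\frac{R^2}{4(G-R)}\qquad\text{whenever }G>R .
\end{equation}
Let $\Delta=Z(\alpha+\beta)+\alpha\beta$ and $f=((Z+\beta)g_u-Zg_v)/\Delta$. Then $f_u=1$, $f_v=0$, and $(L+\mu D)f=0$ off $\{u,v\}$. Evaluating $(L+\mu D)f$ at $v$ gives $\sum_{i:\,iv\in\cE}f_i=Z/\Delta$.

Let $f^0\ge0$ have the same values at $u$ and $v$, with $Lf^0=0$ elsewhere. The minimum principle gives $f\le f^0$. Moreover $\sum_{i:\,iv\in\cE}f_i^0$ is the current under a unit voltage, which equals $1/R$. Hence
\[
R\le\frac\Delta Z=\alpha+\beta+\frac{\alpha\beta}Z .
\]
Since $\alpha\beta\le R^2/4$ and $Z\ge G-R$, this proves \eqref{uncertainty}.

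Now regard $G$ and $\Phi$ as functions on $(0,\infty)$. Their derivatives satisfy
\[
-G'(\omega)=\sum_{k\ge0}\frac{\phi_k(u)^2}{(\lambda_k+\omega)^2},\qquad
\Phi'(\omega)=\sum_{k\ge1}\frac{b_k^2}{(\lambda_k+\omega)^2}.
\]
Write $1/(\lambda_k+\mu)=\int_\mu^\infty(\lambda_k+\omega)^{-2}d\omega$ and apply the Cauchy--Schwarz inequality twice:
\[
\sum_{k\ge1}\frac{|\phi_k(u)b_k|}{\lambda_k+\mu}\le\int_\mu^\infty\sqrt{-G'\,\Phi'}\,d\omega
\le\Big(\int_\mu^\infty\frac{-G'}{G+R}\,d\omega\Big)^{1/2}\Big(\int_\mu^\infty(G+R)\Phi'\,d\omega\Big)^{1/2}.
\]
The first integral on the right equals $\Lambda=\ln(1+G(\mu)/R)$. Since $G\to0$ and $\Phi\to R$ at infinity, integration by parts bounds the second by $R^2+\int_\mu^\infty\Phi\,(-G')\,d\omega$. Use $\Phi\le R$ where $G\le2R$, and \eqref{uncertainty} where $G>2R$. This bounds the last integral by $2R^2+R^2\Lambda/4$. The sum is therefore at most
\[
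R\sqrt{\Lambda(3+\Lambda/4)}\le R(3+\Lambda/2).\qedhere
\]
\end{proof}

\end{document}
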